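# On the complexity of closing the optimality gap with split cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct mixed 0-1 programs with $N$ nonzero coefficients, all integers of bounded size, in which $O(Nk)$ lift-and-project cuts reduce the optimality gap to $2^{-2^k}$ for every $k\ge1$, whereas reducing it to zero takes $2^{\Omega(N)}$ split cuts. A variant requires proofs of length $2^{\Omega(\sqrt N)}$ even with branching on arbitrary split disjunctions in the 0-1 variables. The doubly exponential rate is the best possible in the following sense. Suppose a bounded mixed 0-1 program with integer data and integer optimal value has $D$ variables, and $H\ge D+1$ bounds the integers in its constraints and in the disjunctions used. If $L$ cuts leave a gap of at most $H^{-(2D+3)^{L+1}}$, then $(D+1)L$ cuts close it.

**Key words.** cutting-plane proof, split cut, mixed 0-1 program, branch-and-cut, optimality gap, dense order.

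## 1 Introduction

Exponential lower bounds are known for several kinds of cutting-plane proofs. Consider a system of linear inequalities in 0-1 variables $x$ and continuous variables $y$. A *split cut* [8] is an inequality that holds on both polyhedra obtained by adding $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$ to the system, where $\pi$ and $\pi_0$ are integral. It is a *lift-and-project cut* [2] if the disjunction is $x_j\le0$ or $x_j\ge1$. A *split-cut proof* of an inequality adds split cuts one at a time until the inequality holds at every remaining real point. If $d$ is the maximum of $c^T(x,y)$ over the mixed 0-1 solutions, we say that a proof of
$$c^T(x,y)\le d+\varepsilon$$
has *gap* $\varepsilon$, and that it is *exact* if $\varepsilon=0$.

Dash [10], extending a theorem of Pudlák [18], used monotone interpolation to show that split-cut proofs of infeasibility can have exponential length. His bound is $2^{\Omega((r/\log r)^{1/3})}$ for the pure 0-1 clique–colouring systems on $r$ nodes, and it allows branching on single variables. Gläser and Pfetsch [13] extended interpolation to branching on arbitrary split disjunctions. They obtained the bound $2^{\Omega(n^{1/6-\delta})}$, for every $\delta>0$, for pure 0-1 systems in $n$ variables. Dadush and Tiwari [9] gave compact mixed-integer systems with $n$ integer variables on which branching alone needs $2^n/n$ nodes.

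These bounds concern infeasibility. In proofs of optimality there is also the gap to consider. For a pure 0-1 program with integral objective it hardly matters, since one more cut closes any gap below 1. With continuous and general integer variables, split cuts approach the mixed-integer hull of a polytope in the limit [17, 12], but they may never reach it [8]. Reaching it can require disjunctions that combine exponentially many splits [11]. Mixed 0-1 programs lie between these cases, as exact proofs always exist [2]. We ask whether exactness alone can force these proofs to be long, and how closely short proofs can approach a bound that has no short exact proof.

Here we answer both questions. We give mixed 0-1 programs with $N$ nonzero coefficients of bounded size in which any gap $0<\varepsilon\le1/4$ is reached with
$$O(N\log\log(1/\varepsilon))$$
lift-and-project cuts, while every exact split-cut proof has length $2^{\Omega(N)}$. The cuts may have arbitrary real coefficients. The order of the exponent is optimal, since $2^N$ cuts always suffice. So is the dependence $\log\log(1/\varepsilon)$, given a bound on the coefficients of the disjunctions. We know of no earlier superpolynomial separation between exact and approximate split-cut proofs for mixed 0-1 programs. Continuous variables are essential to it, and we do not improve the known bounds for pure 0-1 systems.

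As in [10], the lower bound survives branching on single 0-1 variables. A modified family has the same rate of convergence and needs length $2^{\Omega(\sqrt N)}$ even with branching on arbitrary split disjunctions. We do not consider branching on continuous variables.

In the next section we fix the proof systems. In Section 3 we describe the programs and their short approximate proofs. The lower bounds, which do not use interpolation, are in Section 4, and the limit on the rate of convergence is in Section 5.

## 2 Notation and Definitions

A *system* is a finite set of inequalities $g\ge0$, where each $g$ is an affine function of $(x,y)\in\mathbb R^n\times\mathbb R^p$. It always includes $0\le x\le1$ and finite upper and lower bounds on $y$, so it defines a polytope. Its *solutions* are the points of this polytope with $x\in\{0,1\}^n$. Input systems have integer coefficients. We put $D=n+p$ and write
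$$g(x,y)=g(x,0)+\hat g(y),$$
where $\hat g$ is a linear form. Logarithms are to base 2.

We use Farkas' lemma and Carathéodory's theorem in the following form.

**(F)** If $g\ge0$ holds on the polytope of a system, then $g$ is a non-negative combination of at most $D+1$ functions, each belonging to the system or equal to the constant 1.

This also holds when the polytope is empty. In that case $-1$ is a non-negative combination of the system, and the bounds then generate every affine function.

**Definition 1** *A* branch-and-cut proof *of an inequality is a rooted binary tree whose root starts with the input system. At each node, split cuts are added to the current system one at a time. At a leaf, the inequality must then hold on the resulting polytope. At any other node, a split disjunction is chosen, and each child inherits the system together with one side of it. The* length *is the number of cuts plus the number of branchings. The proof uses* 0-1 branching *if it branches only on disjunctions $x_j\le0$ or $x_j\ge1$.*

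A split-cut proof is the case of a single node.

A *subcube* is the empty set or a subset of $\{0,1\}^n$ obtained by fixing some coordinates. If an affine function is non-negative on a subcube, then its zeros there form a subcube.

For $v\in[0,1]$ and a fixed $s\in\{0,1\}$, the quantity $|v-s|$ is an affine function of $v$. For $J\subseteq\{1,\dots,n\}$ and $\tau\in\{0,1\}^J$, define the affine function
$$\Delta_\tau(x)=\sum_{j\in J}|x_j-\tau_j|.$$
The next lemma is the usual sequential convexification argument [2].

**Lemma 2** *Let $J\neq\emptyset$. If $g\ge0$ holds at all points of the current polytope at which $x_J$ is integral, then it can be derived with $2^{|J|}-1$ lift-and-project cuts.*

**Proof** Assume $J=\{1,\dots,r\}$. For large $K$, the inequalities $g+K\Delta_\tau\ge0$ with $\tau\in\{0,1\}^r$ hold at every vertex, and hence on the polytope. For $t=r-1,\dots,0$ in turn, add $g+K\Delta_\tau\ge0$ for all $\tau\in\{0,1\}^t$. On each of the faces $x_{t+1}=0$ and $x_{t+1}=1$, such an inequality agrees with one from the previous stage, so it is a lift-and-project cut. The last one is $g\ge0$. ∎

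## 3 Dense orders

Our programs rest on the fact that a finite order with at least two elements is not dense. There are $m$ *triples* of numbers $(\xi_{i0},\xi_{i1},\xi_{i2})$, for $i=1,\dots,m$. Triple $i$ *owns* two *intervals* $(i,1)$ and $(i,2)$, where $(i,j)$ has endpoints $\xi_{i,j-1}$ and $\xi_{ij}$. Every interval will have to be subdivided by some triple.

Each interval $e$ is given eight candidate triples $\Gamma(e,v)$, indexed by $v\in\{0,1\}^3$ and not necessarily distinct. We call them its *neighbours*. A *unique neighbour* of a set $S$ of intervals is a triple that is a neighbour of exactly one member of $S$. Let $\gamma=2^{-19}$, and assume throughout that $m$ is large.

**Lemma 3** *The map $\Gamma$ can be chosen so that every set $S$ of at most $\gamma m$ intervals has at least $2|S|$ unique neighbours.*

**Proof** Choose the values of $\Gamma$ independently and uniformly. If $s$ intervals have fewer than $6s$ distinct neighbours, then at least $2s$ of their $8s$ choices repeat an earlier one. For $1\le s\le\gamma m$, the probability that this happens for some set of size $s$ is at most
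$$\binom{2m}{s}2^{8s}(8s/m)^{2s}\le(2^{17}s/m)^s\le4^{-s}.$$
These bounds sum to less than 1. If $8s$ choices give at least $6s$ distinct triples, then at least $4s$ triples are chosen exactly once. ∎

Fix such a map. Each interval $e$ has six 0-1 variables $u_e,u'_e\in\{0,1\}^3$, called its *pointer bits*. It *points to* the triple $\Gamma(e,u_e\oplus u'_e)$, where $\oplus$ is addition modulo 2. We maximize a continuous variable $z\in[-1,1]$ subject to the following conditions, for all intervals $e=(i,j)$:
$$2\xi_{i,j-1}\le\xi_{ij}, \tag{1}$$
$$\text{if $e$ points to $l$, then }\ \xi_{l0}=\xi_{i,j-1}\ \text{ and }\ \xi_{l2}=\xi_{ij}, \tag{2}$$
$$z\le\xi_{10}. \tag{3}$$
Each $\xi_{ij}$ is represented by a 0-1 *selector* $s_{ij}$ and two continuous *copies* $y_{ij}^0,y_{ij}^1\in[-1,1]$. The symbol $\xi_{ij}$ stands for the copy named by the selector. The vector $x$ consists of the selectors and pointer bits, and $y$ consists of the copies and $z$.

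Write each equation as two inequalities. Conditions (1)–(3) then become a list of statements of the form "if $x_J=\tau$, then $h(y)\ge0$". Here $J$ consists of the selectors involved and, for (2), the pointer bits of $e$. The linear form $h$ has at most two terms and $\ell_1$-norm at most 3. We impose such a statement by
$$h(y)+3\Delta_\tau(x)\ge0. \tag{4}$$
If $x_J$ is integral and different from $\tau$, then (4) follows from the bounds.

Let $P_m$ be the system formed by the inequalities (4) and the bounds. It has $\Theta(m)$ variables and nonzero coefficients, and its coefficients are integers of bounded size. Note that $(\sigma,0)$ is a solution for every $\sigma\in\{0,1\}^n$.

**Lemma 4** *For every $k\ge1$, the inequality $z\le2^{-2^k}$ can be derived from $P_m$ with $O(mk)$ lift-and-project cuts. In particular, the optimal value is 0.*

**Proof** Let $0<\varepsilon\le1/2$. Suppose the current system enforces $\xi_{i,j-1}\le\varepsilon\xi_{ij}$ for every interval, whenever the two selectors involved are integral. By (1), this holds initially with $\varepsilon=1/2$. If $e=(i,j)$ points to $l$, then
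$$\xi_{i,j-1}=\xi_{l0}\le\varepsilon\xi_{l1}\le\varepsilon^2\xi_{l2}=\varepsilon^2\xi_{ij}.$$
This deduction uses the integrality of the six pointer bits of $e$ and of the selectors of at most nine triples. By Lemma 2, the four inequalities of the form (4) that express $\xi_{i,j-1}\le\varepsilon^2\xi_{ij}$ can be derived with $O(1)$ cuts.

Thus $O(m)$ cuts replace $\varepsilon$ by $\varepsilon^2$, and after $k$ rounds $\varepsilon=2^{-2^k}$. Since $z\le\xi_{10}\le\varepsilon\xi_{11}\le\varepsilon$, one more application of Lemma 2 gives $z\le\varepsilon$. ∎

We next show that a small set of intervals cannot detect that the order is finite.

A *restriction* is a non-empty subcube $C$ that fixes every selector and exactly one bit of each pair $(u_{et},u'_{et})$, for all $e$ and $t=1,2,3$. Within $C$, an interval can be made to point to any of its neighbours by changing only its own pointer bits.

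Fix a restriction $C$. For $R\ge2$, an *$R$-configuration* is a pair $(\sigma,\xi)$ in which $\sigma\in C$, all $\xi_{ij}$ are positive, and $\xi_{ij}\ge R\,\xi_{i,j-1}$ for every interval. No upper bounds are imposed on $\xi$. A configuration *subdivides* a set $S$ of intervals if (2) holds for all $e\in S$.

**Lemma 5** *Let $S$ be a set of at most $\gamma m$ intervals, $I$ a set of triples, $F$ a set of intervals, and $R\ge2$. There are $R'\ge2$ and $S'\subseteq S$ with $|S'|\le|I|+8|F|$ such that the following holds. Every $R'$-configuration subdividing $S'$ can be changed into an $R$-configuration subdividing $S$, without changing the triples in $I$ or the pointer bits of the intervals in $F$.*

**Proof** We use induction on $|S|$. If $|S|\le|I|+8|F|$, take $S'=S$ and $R'=R$.

Otherwise $S$ has at least $2|S|>|S|+|I|+8|F|$ unique neighbours. Choose one, say $l$, that owns no interval of $S$, is not in $I$, and is not a neighbour of any interval in $F$. Let $e=(i,j)$ be the member of $S$ that has $l$ as a neighbour. Then $e\notin F$ and $i\ne l$.

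By induction, applied to $S\setminus\{e\}$ and $R^2$, it suffices to modify an $R^2$-configuration that subdivides $S\setminus\{e\}$. Make $e$ point to $l$, and set
$$\xi_{l0}=\xi_{i,j-1},\qquad \xi_{l1}=\sqrt{\xi_{i,j-1}\,\xi_{ij}},\qquad \xi_{l2}=\xi_{ij}.$$
The result is an $R$-configuration that subdivides $e$. The other intervals of $S$ stay subdivided, because $l$ is neither the owner nor a neighbour of any of them. ∎

## 4 Complexity of exact proofs

The inequality $z\le0$ holds with equality at every solution $(\sigma,0)$. An exact proof must therefore derive it, for each $\sigma$, from inequalities that also hold with equality at $(\sigma,0)$. The next definition keeps this part of a proof.

**Definition 6** *A* tight derivation *is a sequence of pairs $(Z,h)$, where $Z$ is a subcube and $h$ is a linear form in $y$. Each pair is of one of two kinds.*

(i) *An* initial *pair is $(\{\sigma\in\{0,1\}^n: g(\sigma,0)=0\},\ \hat g)$ for an inequality $g\ge0$ of $P_m$.*

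(ii) *A* derived *pair $(Z,h)$ has at most two earlier pairs as premises. For every $\sigma\in Z$, the form $h$ is a non-negative combination of the forms of those premises whose subcubes contain $\sigma$.*

**Lemma 7** *Suppose $z\le0$ has a branch-and-cut proof from $P_m$ with 0-1 branching and length $L$. Then there is a tight derivation that ends with $(\{0,1\}^n,-z)$ and has at most $(2D+3)(L+1)$ derived pairs.*

**Proof** For a node $\nu$, let $\Sigma_\nu$ be the subcube defined by the branchings above $\nu$. For $\sigma\in\Sigma_\nu$, the solution $(\sigma,0)$ satisfies every inequality present at $\nu$.

Consider a cut $g\ge0$ at $\nu$ and one side of its disjunction. By (F),
$$g=\lambda_1g_1+\dots+\lambda_rg_r+f,\qquad r\le D+1,\quad\lambda_i>0. \tag{5}$$
Here each $g_i\ge0$ is an inequality of $P_m$ or an earlier cut. The function $f$ is a non-negative combination of the constant 1, the branching inequalities above $\nu$, and the chosen side. In particular, $f$ does not involve $y$. Fix one representation (5) for each side.

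To each partial sum $q=\lambda_1g_1+\dots+\lambda_tg_t$, and then to $q=g$, assign the pair
$$(\{\sigma\in\Sigma_\nu:\ q(\sigma,0)=0\},\ \hat q).$$
Its set is a subcube, since $q(\sigma,0)\ge0$ on $\Sigma_\nu$.

If a partial sum vanishes at $(\sigma,0)$ with $\sigma\in\Sigma_\nu$, then so do $g_t$ and the preceding partial sum. Their pairs serve as its premises. If $g$ vanishes there, take the representation for the side that $\sigma$ satisfies. Then $f(\sigma)\ge0$, so the last partial sum vanishes at $(\sigma,0)$, and its form is $\hat g$. Hence the last partial sums of the two sides serve as premises for $g$. An empty sum needs no premise, as its form is zero.

At a leaf $\nu$, apply the same construction to $g=-z$, with one representation and no disjunction. This gives the pair $(\Sigma_\nu,-z)$. Working upwards, derive $(\Sigma_\nu,-z)$ at every other node from the corresponding pairs of its children.

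With $a$ cuts and $b$ branchings, the number of derived pairs is at most
$$(2D+3)a+(D+2)(b+1)+b\le(2D+3)(L+1).\qquad∎$$

**Theorem 8** *Every split-cut proof of $z\le0$ from $P_m$ has length $2^{\Omega(m)}$. The same holds for branch-and-cut proofs with 0-1 branching.*

**Proof** Let $w=\lfloor\gamma m/16\rfloor$. Since $D=O(m)$, by Lemma 7 it suffices to show that a tight derivation ending with $(\{0,1\}^n,-z)$ has at least $(4/3)^w$ derived pairs. Suppose it has fewer.

By induction along the derivation, if $(Z,h)$ is a pair and $\sigma\in Z$, then $h$ is a non-negative combination of forms $\hat g$, where $g\ge0$ belongs to $P_m$ and $g(\sigma,0)=0$. The bounds on $y$ are strict at $(\sigma,0)$, and (4) holds with equality there only if $\sigma_J=\tau$. Thus $h$ involves only $z$ and the copies selected by $\sigma$. Consequently, for $Z\ne\emptyset$,
$$\text{if a copy of $\xi_{ij}$ occurs in $h$, then $Z$ fixes $s_{ij}$.} \tag{6}$$

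Define the *weight* of a non-empty subcube as the number of selectors it fixes plus the number of intervals for which it fixes some pointer bit. Choose a restriction $C$ uniformly at random. It contradicts a given value of a selector with probability $1/2$, and a given value of a pointer bit with probability $1/4$. The choices for different selectors and intervals are independent. So $C$ meets a subcube of weight at least $w$ with probability at most $(3/4)^w$. We can therefore fix $C$ so that every derived pair whose subcube meets $C$ has weight less than $w$.

We evaluate linear forms at a configuration by giving both copies of $\xi_{ij}$ the value $\xi_{ij}$ and setting $z=\xi_{10}$. Call a pair $(Z,h)$ *local* if there are $R\ge2$ and a set $S$ of at most $8w$ intervals such that
$$h\ge0\ \text{ at every $R$-configuration that has $\sigma\in Z$ and subdivides $S$.} \tag{7}$$
We show by induction that every pair is local.

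Pairs with $Z\cap C=\emptyset$ or $h=0$ are trivially local. This covers the initial pairs that come from bounds. For an initial pair that comes from (1) or (3), take $R=2$ and $S=\emptyset$. For one that comes from (2), take $R=2$ and $S=\{e\}$.

Now let $(Z,h)$ be a derived pair with $Z\cap C\ne\emptyset$ whose premises are local. Let $S$ be the union of their sets of intervals, and let $R\ge2$ be at least as large as their ratios. By Definition 6, (7) holds for this $S$ and $R$, and $|S|\le16w\le\gamma m$. It remains to shrink $S$.

Let $I$ consist of triple 1 and the triples with a selector fixed by $Z$. Let $F$ consist of the intervals with a pointer bit fixed by $Z$. As $Z$ has weight less than $w$,
$$|I|+8|F|\le1+8(w-1)\le8w.$$
Take $S'$ and $R'$ from Lemma 5. Any $R'$-configuration that has $\sigma\in Z$ and subdivides $S'$ can be changed into an $R$-configuration that subdivides $S$. The change keeps $\sigma$ in $Z$, since it alters neither the selectors nor the pointer bits of $F$. It keeps the value of $h$, by (6) and the choice of $I$. Hence $h\ge0$ at the original configuration, and $(Z,h)$ is local.

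In particular, the last pair satisfies (7) for some $R$ and some $S$ with $|S|\le8w$. Apply Lemma 5 with $I=F=\emptyset$, so that $S'=\emptyset$. Since $R'$-configurations exist (take $\xi_{ij}=(R')^j$), some $R$-configuration subdivides $S$. At this configuration $-z=-\xi_{10}<0$, which contradicts (7). ∎

The optimal value is nevertheless easy to certify by other means. For fixed $x\in\{0,1\}^n$, the maximum of $z$ is a fraction with denominator at most $3^{6m+1}$, by Cramer's rule and Hadamard's inequality. Lemma 4 proves $z<3^{-(6m+1)}$ with $O(m\log m)$ cuts, and $z\le0$ follows. Theorem 8 shows that split cuts cannot efficiently simulate this last rounding step.

We now turn to branching on general disjunctions. Define a system $Q_m$ from $P_m$ as follows. Make each 0-1 variable $x_j$ continuous. For each $j$, introduce new 0-1 vectors $\alpha,\beta\in\{0,1\}^m$ and continuous variables $v_0,\dots,v_m\in[0,1]$, with $v_0=0$ and $v_m=x_j$. For $t=1,\dots,m$ and all $s,a,b\in\{0,1\}$, add the linear inequality
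$$|v_t-(s\oplus ab)|\le|v_{t-1}-s|+|\alpha_t-a|+|\beta_t-b|. \tag{8}$$
For integral $\alpha$ and $\beta$, these inequalities have the unique solution $v_t=\alpha_1\beta_1\oplus\dots\oplus\alpha_t\beta_t$. Thus $x_j$ is an inner product modulo 2, and the solutions of $Q_m$ project onto those of $P_m$. The system $Q_m$ has $\Theta(m^2)$ nonzero coefficients, all of bounded size.

**Lemma 9** *Partition the 0-1 variables into blocks, and let $X_i$ be a non-empty set of assignments to block $i$. For any tree of split disjunctions with $\Lambda$ leaves, there are sets $Y_i\subseteq X_i$ with $|Y_i|\ge|X_i|/\Lambda$ such that all points of $\prod_iY_i$ reach the same leaf.*

**Proof** We use induction on $\Lambda$, the case $\Lambda=1$ being trivial. Write the linear form in the root disjunction as $\sum_if_i$, where $f_i$ depends only on block $i$. Let the side $\sum_if_i\le\pi_0$ have $\Lambda_0$ leaves, and the other side $\Lambda_1$.

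Let $q_i$ be the least integer such that $f_i\le q_i$ on at least a fraction $\Lambda_0/\Lambda$ of $X_i$. Then $f_i\ge q_i$ on at least a fraction $\Lambda_1/\Lambda$ of $X_i$.

If $\sum_iq_i\le\pi_0$, keep the assignments with $f_i\le q_i$ in every block, and apply induction to the first subtree. Otherwise keep those with $f_i\ge q_i$, and apply induction to the second. In either case a fraction of at least $1/\Lambda$ of each $X_i$ remains. ∎

**Theorem 10** *For every $k\ge1$, the inequality $z\le2^{-2^k}$ can be derived from $Q_m$ with $O(m^2k)$ lift-and-project cuts. Every branch-and-cut proof of $z\le0$ from $Q_m$, with arbitrary split disjunctions, has length $2^{\Omega(m)}$.*

**Proof** For the first claim we simulate the cuts of Lemma 4. Suppose $g\ge0$ holds on both faces $x_j=0$ and $x_j=1$ of the current polytope. For large $K$, the inequalities
$$g+K|v_t-s|\ge0\qquad(s=0,1) \tag{9}$$
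hold on the polytope for $t=m$. Given (9) for $t$, the inequalities (8) imply (9) for $t-1$ whenever $\alpha_t$ and $\beta_t$ are integral. By Lemma 2, this step costs six cuts. For $t=0$ and $s=0$, (9) gives $g\ge0$. So each cut is simulated by $6m$ cuts.

For the second claim, take a proof of length $L$. We may assume $L+1<2^{m/2}$. Apply Lemma 9, with each vector $\alpha$ and each vector $\beta$ as a separate block and with $X_i=\{0,1\}^m$. We obtain a leaf and, for each $j$, two sets $A_j,B_j$ of more than $2^{m/2}$ vectors each.

The inner product modulo 2 is not constant on $A_j\times B_j$. Indeed, the matrix $((-1)^{\alpha^T\beta})$ has spectral norm $2^{m/2}$, so a constant submatrix has at most $2^m$ entries (Lindsey's lemma). For $s=0,1$, choose a pair in $A_j\times B_j$ with inner product $s$, and extend it to the 0-1 solution $\omega_j^s=(\alpha,\beta,v)$ of (8).

Define an affine map $\phi$ from the variables of $P_m$ to those of $Q_m$. It keeps $x$ and $y$, and gives the $j$th group of new variables the value
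$$(1-x_j)\,\omega_j^0+x_j\,\omega_j^1.$$
For $x\in\{0,1\}^n$, the image satisfies (8) and all branching inequalities on the path to the chosen leaf. By convexity, the same is true for $x\in[0,1]^n$. As $\phi$ has integer coefficients, substituting it into a split disjunction gives a split disjunction in $x$, or one that has a side holding identically.

Substitute $\phi$ into the cuts along this path, in order. By induction, $\phi$ maps the polytope of $P_m$ and the substituted cuts into the current polytope on the path. Each substituted inequality is therefore a split cut or is redundant, and at the end $z\le0$ holds. This is a split-cut proof from $P_m$ of length at most $L$, so $L\ge2^{\Omega(m)}$ by Theorem 8. ∎

Several ingredients above come from earlier work. Atserias and Dalmau [1] studied the dense order principle in resolution, and the use of unique neighbours follows Ben-Sasson and Wigderson [5]. Parity substitution with random restrictions [4] and selector variables [3] are standard ways of making formulas harder. Repeated squaring was used to force large coefficients in algebraic proofs by O'Donnell [16] and Hakoniemi [15]. Here one fixed system can repeat the squaring indefinitely. Lemma 9 is a many-block version of the rectangle arguments for linear decision trees and lists [14, 6].

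## 5 A limit on the rate of convergence

We finally show that a proof which converges much faster than the one in Lemma 4 can be made exact. The argument replaces each cut by a few cuts of controlled size, in the spirit of the coefficient bounds in [7, 9].

**Theorem 11** *Let $c$ and $d$ be integral, and consider a branch-and-cut proof of $c^T(x,y)\le d+\varepsilon$ of length $L$. Let $H\ge D+1$ bound the absolute values of the integers in the input system and in both sides of every disjunction used. If*
$$\varepsilon\le H^{-(2D+3)^{L+1}},$$
*then $c^T(x,y)\le d$ has a proof of length at most $(D+1)L$ with the same tree and the same disjunctions.*

**Proof** Identify affine functions with vectors in $\mathbb R^{D+1}$. Working down the tree, we replace each cut by at most $D+1$ integral cuts that together imply it. Each new polytope is then contained in the corresponding old one.

Suppose the coefficients of the current new system are bounded in absolute value by $K\ge H$, and let $g\ge0$ be the next old cut. It holds on both sides of its disjunction within the new polytope. By (F),
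$$g=B\lambda=B'\lambda'\qquad\text{with }\lambda,\lambda'\ge0.$$
Here $B$ and $B'$ each have at most $D+1$ columns, taken from the new system, the constant 1, and the first or second side respectively.

Consider the pointed cone
$$\{(\mu,\mu')\ge0:\ B\mu=B'\mu'\}.$$
By Cramer's rule it is generated by integer vectors with entries at most $(D+1)!\,K^{D+1}$. For each such generator, $B\mu$ is a split cut from the same disjunction. Its coefficients are integers of absolute value at most
$$(D+1)K\cdot(D+1)!\,K^{D+1}\le K^{2D+3}.$$
The vector $g$ is a non-negative combination of these cuts. By Carathéodory's theorem, $D+1$ of them suffice, and we add those in place of $g$.

At the end, all coefficients are bounded by $M=H^{(2D+3)^L}$. At a leaf with a non-empty polytope, the maximum of $c^T(x,y)$ is at most $d+\varepsilon$. It is attained at a vertex, so it is a fraction with denominator at most $D!\,M^D<M^{2D+3}$. If it exceeded $d$, it would do so by more than $M^{-(2D+3)}\ge\varepsilon$. Hence it is at most $d$. ∎

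**Corollary 12** *Let $c$, $d$ and $H$ be as in Theorem 11. Suppose every split-cut proof of $c^T(x,y)\le d$ has length at least $L_0$. Then every split-cut proof of $c^T(x,y)\le d+2^{-2^k}$ whose disjunctions are bounded by $H$ has length at least*
$$\min\left\{\frac{L_0}{D+1},\ \ \frac{k-\log\log H}{\log(2D+3)}-1\right\}.$$

For lift-and-project cuts on $P_m$ we can take $H=O(m)$. There is thus a constant $\delta>0$ such that, for $\log^2m\le k\le2^{\delta m}$, the number of these cuts needed to reach the gap $2^{-2^k}$ lies between $\Omega(k/\log m)$ and $O(mk)$.
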